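# A Decoding Approach to Exact Discovery and Identification in Random Linear Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma constraints carry causal information that conditional independences miss, but it has been unclear how to find them efficiently when the diagram is unknown. We give an algorithm that extracts structural equations from a covariance matrix and uses each recovered error term as an instrument for finding others. It is sound on every acyclic diagram with generic parameters. On random diagrams with $n$ variables, where each variable has about $d$ bidirected and $\Theta(d)$ directed edges, it recovers every edge and coefficient in time $e^{O(d)}$ whenever $(1+\theta)\log n\le d\le n^{o(1)}$ for a fixed $\theta>0$. Any subset of the directed edges may also be confounded. Exact recovery is impossible below $\log n$, so the algorithm reaches the information threshold in polynomial time. We also prove that $e^{\Omega(d)}$ tests are necessary for a broad class of constraint-based methods.

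## Introduction

An investigator who has a covariance matrix and no causal diagram faces two problems that depend on each other. To identify an effect, she must know which variables are valid instruments. To learn the diagram in the presence of hidden confounders, she needs constraints that become visible only after some effects have been identified and subtracted.

Zhang, Chen, and Pearl (2020) proposed solving the two problems together. Their LCDI algorithm starts from the output of FCI (Spirtes et al. 2000; Zhang 2008), identifies some coefficients, and tests the resulting auxiliary variables for new independences. They proved that LCDI is sound. On random diagrams with up to eleven nodes, they observed that its advantage over FCI tends to grow with the number of nodes. This leaves open how much of a typical large model the joint approach can recover, and at what cost.

There are two obstacles. First, conditional independences become scarce. We show that at a sufficiently large logarithmic degree, FCI retains a constant fraction of all possible edges. Second, enumerating the possible parent sets of one variable takes $n^{\Theta(d)}$ steps at degree $d$. Exact recovery requires $d$ to be at least about $\log n$, so enumeration is never polynomial where exact recovery is possible.

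We treat the search for an equation as a decoding problem. A true error term involves few observed variables, and it is correlated with few other error terms. Once many error terms are known, a random linear system exposes a new one with probability $e^{-O(d)}$. A rank test, which needs no knowledge of the diagram, rejects spurious solutions. Each new error term permits larger systems, and these expose equations with more parents.

For the random diagrams defined below, the results are as follows.

| Degree | Recovery of the whole model |
|---|---|
| $1\le d\le(1-\theta)\log n$ | impossible |
| $(1+\theta)\log n\le d=O(\log n)$ | polynomial time |
| $\log n\ll d\le n^{o(1)}$ | time $e^{O(d)}$, and $e^{\Omega(d)}$ tests of bounded degree are necessary |

As in the analysis of LCDI, the input is the population covariance matrix. We assume no causal order, known instrument, non-Gaussianity, or bound on the strength of the effects.

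## Preliminaries

A linear model on $V=[n]=\{1,\dots,n\}$ consists of equations

$$X_v=\sum_{j\in pa(v)}\lambda_{vj}X_j+\varepsilon_v .$$

Its diagram has an edge $j\to v$ for each parent $j$, and no directed cycle. The error covariance matrix $\Omega=(\omega_{uv})$ is positive definite. For $u\ne v$, the entry $\omega_{uv}$ vanishes unless the diagram contains $u\leftrightarrow v$, in which case $u$ and $v$ are *siblings*. With $F=(I-\Lambda)^{-1}$, the observed covariance is $\Sigma=(\sigma_{uv})=F\Omega F^T$.

A pair joined by both kinds of edge is a *bow*. Siblings that do not form a bow are *pure siblings*. We write $ch(v)$ for the children of $v$ and $fa(v)=pa(v)\cup\{v\}$. The sets $sib[v]$ and $An[v]$ consist of $v$ together with its siblings or its ancestors, and $sib(v)$ omits $v$. These notations extend to sets by taking unions.

Parameters are assumed *generic*, meaning algebraically independent over $\mathbb Q$. This form of faithfulness excludes a set of measure zero.

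A *trek* from $u$ to $v$ is a walk that climbs along directed edges to some $a\in An[u]$, moves to some $b\in sib[a]$, and descends to $v$. Under genericity, $\sigma_{uv}\neq0$ exactly when such a trek exists. Put $N(v)=\{u:\sigma_{uv}\ne0\}$. Then

$$j\in An[v]\quad\Longrightarrow\quad N(j)\subseteq N(v).\tag{1}$$

Put $A=\Omega F^T$, so that $A_{zj}=\mathrm{Cov}(\varepsilon_z,X_j)$. This entry is nonzero exactly when $sib[z]$ meets $An[j]$.

An *auxiliary variable*, or AV (Chen, Pearl, and Bareinboim 2015), is a nonzero multiple of

$$X_v-\sum_{j\in pa(v)\setminus J}\lambda_{vj}X_j=\varepsilon_v+\sum_{j\in J}\lambda_{vj}X_j,\qquad J\subseteq pa(v).\tag{2}$$

Its *support* is $fa(v)\setminus J$. Observed variables and error terms are both AVs. We store an AV as a vector of coefficients on $X$, and we identify proportional vectors. Covariances of stored AVs can be computed from $\Sigma$.

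## Rules for Finding Structural Equations

We maintain a *pool* of AVs, some of which are *certified* to be error terms. The analysis indexes the certified errors by a set $Z\subseteq V$. The rules do not need to know which variable each error belongs to.

The first rule needs no certified errors. Let $Cand(v)=\{j\ne v:N(j)\subseteq N(v)\}$. By (1), this set contains $pa(v)$.

**Rule 1.** Let $j\in Cand(v)$ with $N(j)\ne N(v)$. Suppose that $w,w'$ satisfy

$$\sigma_{ww'}=0,\qquad N(w)\cap Cand(v)=N(w')\cap Cand(v)=\{j\},\qquad \frac{\sigma_{wv}}{\sigma_{wj}}=\frac{\sigma_{w'v}}{\sigma_{w'j}}.$$

Record the common ratio as $\lambda_{vj}$.

The second rule examines an arbitrary proposed equation.

**Rule 2.** Let $b$ be a vector with support $P$, where $|P|\ge2$. Let $Y\subseteq Z$ index the certified errors uncorrelated with $b^TX$. Add $b^TX$ to the pool if

1. $A_{Y,P}$ has rank $|P|-1$, and
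2. its column space contains no coordinate vector, and no nonzero column $A_{Y,y}$ with $y\notin P$.

Both parts of the second condition are needed. If the instruments reach the chain $x\to m\to y$ only through $x$, the columns of $x$ and $y$ are proportional. Their ratio is a total effect, and the column of $m$ causes rejection. If $x\leftrightarrow z\leftrightarrow y$ and $\varepsilon_z$ is the only instrument, the two columns are again proportional. Here the coordinate vector causes rejection.

The third rule checks that no parent remains to be subtracted.

**Rule 3.** Certify a pool member $U$ if, for every $j$ outside its support, some pool member is correlated with $X_j$ and uncorrelated with $U$.

## Algorithm for Discovery and Identification

It remains to generate proposals for Rule 2. We adapt information-set decoding (Prange 1962).

**Equation Decoding (EQD)**

**Input:** the covariance matrix $\Sigma$.

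**Output:** the diagram, $\Lambda$, and $\Omega$.

**Step 0.** Put $X_1,\dots,X_n$ in the pool.

**Step 1.** For each $v$, subtract from $X_v$ every term $\lambda_{vj}X_j$ supplied by Rule 1, and add the result to the pool. Apply Rule 3 to the pool.

**Step 2.** Repeat the following *trial* until $n$ errors are certified.

- Choose $\rho$ and $\tau$ independently and uniformly from $\{2^{-i}:1\le i\le\lceil\log_2n\rceil\}$.
- Form $P^*\subseteq V$ by selecting each variable with probability $\rho$. Form $Y^*\subseteq Z$ by discarding each certified error with probability $\tau$.
- Choose any basis among the columns of $A_{Y^*,P^*}$. For each $v\notin P^*$ whose column has an expansion $\sum_j c_jA_{Y^*,j}$ in this basis, submit $X_v-\sum_jc_jX_j$ to Rule 2.
- Apply Rule 3 to the pool.

**Step 3.** Match the certified vectors to distinct variables in their supports, and scale each to have coefficient one on its matched variable. Use them as the rows of $I-\Lambda$. Set $\Omega=(I-\Lambda)\Sigma(I-\Lambda)^T$, and read the diagram from the nonzero entries.

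**Theorem 1 (Soundness).** *For every acyclic diagram with generic parameters, every pool member is an AV and every certified member is an error term. If EQD halts, it returns the true diagram and parameters.*

In particular, termination proves that no other acyclic model with generic parameters has the same covariance matrix.

## Results on Random Diagrams

Fix $\alpha>0$ and $0<\theta<1$, and put $q=d/n$ and $p=\alpha q$. For each pair $u<v$, draw $u\to v$ with probability $p$ and $u\leftrightarrow v$ with probability $q$, all independently. An adversary who sees the outcome may then turn any of the directed edges into bows. The order of the vertices is used only in the analysis.

"With high probability" means with probability tending to one as $n\to\infty$. Implicit constants may depend on $\alpha$ and $\theta$. Time counts arithmetic operations and zero tests.

**Theorem 2 (Exact recovery).** *Let $(1+\theta)\log n\le d\le n^{o(1)}$. With high probability over the random edges, the following holds for every choice of added bows and all generic parameters: EQD returns the true diagram, $\Lambda$, and $\Omega$ in expected time $e^{O(d)}$. For $d=O(\log n)$, this is polynomial in $n$.*

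The lower limit on $d$ is sharp.

**Theorem 3.** *Let $1\le d\le(1-\theta)\log n$. With high probability, for every choice of added bows and generic parameters, another model with generic parameters has the same $\Sigma$, the same number of edges, and a different $\Lambda$.*

Theorem 2 covers diagrams on which conditional independences are far from sufficient. In the next two theorems, $C_0$ is a sufficiently large constant.

**Theorem 4.** *Let $C_0\log n\le d\le n^{o(1)}$. With high probability, no pair containing a vertex $v>7n/8$ is d-separated by any set. Thus FCI retains $\Omega(n^2)$ edges, although the diagram has $n^{1+o(1)}$.*

Finally, we show that the exponential dependence on $d$ is unavoidable for constraint testing. Give a learner the entire model on $[n-1]$, leaving only the last equation unknown. A *test of degree $r$* asks whether

$$f(\sigma_{1n},\dots,\sigma_{nn})=0,$$

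where $f$ is a real polynomial of degree at most $r$. Its coefficients may depend arbitrarily on the given model and on earlier answers.

Degree two covers vanishing partial covariances and minors of $\Sigma$. It also covers tests between a known variable and an AV for $X_n$ obtained from an instrumental set in $[n-1]$. The tests that EQD makes before it first finds a relation involving $X_n$ have degree at most two.

**Theorem 5 (Lower bound).** *Let $C_0\log n\le d\le n^{o(1)}$, with no bows added. Choose generic parameters on $[n-1]$ independently of the edges at $n$, and draw the remaining parameters from a distribution with a density. There is a constant $c>0$ such that any randomized learner making $T$ adaptive tests of degree $r$ finds $pa(n)$ with probability at most*

$$T\,r\,e^{-cd/r}+o(1).$$

## Related Work

The idea of alternating discovery with identification through AVs is due to Zhang, Chen, and Pearl (2020). With a known diagram, identified errors serve as instruments in Foygel, Draisma, and Drton (2012) and in Chen, Kumor, and Bareinboim (2017).

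Claassen, Mooij, and Heskes (2013) learn the Markov equivalence class with polynomially many tests when the maximal ancestral graph has bounded degree. Theorem 4 shows that this graph can be dense in our setting. Jahn, Eberhardt, and Schulman (2025) show that uniformly random mixed graphs have very large Markov equivalence classes. Wang and Drton (2023) recover bow-free diagrams exactly, using non-Gaussian errors.

Among covariance methods, Nowzohour et al. (2017) and Bhattacharya et al. (2021) use greedy and continuous search. Van Ommen (2024) efficiently decides whether two given bow-free diagrams are algebraically equivalent. Asiaee et al. (2026) prove that sparsest representations generically lie in the true algebraic equivalence class when the true covariance map is generically finite-to-one. Their algorithm is guaranteed to reach such a representation only from a nearby starting point. We know of no earlier polynomial-time guarantee for exact recovery of these random models from their covariance.

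Several of our tools are established. Rule 1 is a tetrad test for instruments (see Silva and Shimizu 2017), with side conditions that make it sound. Lemma 1 is a form of the trek and half-trek rank theorems (Sullivant, Talaska, and Draisma 2010; Foygel, Draisma, and Drton 2012). The proof of Rule 2 uses the classical duality between path systems and transversal matroids (Ingleton and Piff 1973), which Dai et al. (2026) apply to non-Gaussian causal models. Sparsity has been used to handle invalid instruments (Kang et al. 2016) and unknown parents (Pfister and Peters 2022). The proof of Theorem 5 follows the linear-test method from code-based cryptography (see Couteau, Rindal, and Raghuraman 2021).

## Conclusion

Joint discovery and identification recovers an entire random linear model, including its confounded direct effects, in polynomial time from just above the degree at which recovery becomes possible. At larger degrees, up to $n^{o(1)}$, the cost of constraint testing is $e^{\Theta(d)}$.

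These results concern exact covariances, and we prove no sample-size bound. The constants in the exponent are large. Theorem 5 does not apply to methods that exploit assumptions on the magnitudes of the parameters.

## Appendix

### Proof of Soundness

A *linkage* from $Y$ to $P$ assigns to each $j\in P$ a *start* $z_j\in Y$ and a directed path from a member of $sib[z_j]$ to $j$. The starts must be distinct and the paths vertex-disjoint. A path may consist of one vertex.

Write $R_Y=[\,I-\Lambda\mid-\Omega_{V,Y}\,]$. A *matching* in a matrix is a set of nonzero entries in distinct rows and columns.

**Lemma 1.**

1. *The rank of any submatrix of $R_Y$ is the size of its largest matching.*
2. *The rows of $R_Y$ form a basis of the linear relations among the columns of $[\,A_{Y,V}\mid I_Y\,]$.*
3. *The columns of $A_{Y,P}$ are independent if and only if there is a linkage from $Y$ to $P$.*

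*Proof.* (1) We show that the term of a perfect matching cannot cancel in a square minor. Its $\lambda$-factors determine the entries used in the first block, since every other column of that block must use its diagonal entry. In the second block, draw an arrow from each column index to its matched row index. The arrows form disjoint paths and cycles, which the $\omega$-factors determine up to orientation. The row and column sets fix the orientation of each path. Reversing a cycle preserves the sign of the permutation. Equal monomials therefore have equal signs.

(2) We have $A(I-\Lambda)^T=\Omega$, so each row is a relation. The $n$ rows are independent, and the space of relations has dimension $n$.

(3) By part 2, independence means that $R_Y$ still has rank $n$ after the columns $P$ are deleted from its first block. By part 1, this means that all rows can be matched. Row $v$ can be matched to column $v$, to a parent of $v$, or to a second-block column in $Y\cap sib[v]$. Following the matches backward from each $j\in P$ produces a linkage. Conversely, given a linkage, match along its paths and match every other row to its own column. ∎

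**Proof of Theorem 1.** We use induction over applications of the rules.

*Rule 1.* Since $pa(v)\subseteq Cand(v)$, we have $\sigma_{wv}=\lambda_{vj}\sigma_{wj}+A_{vw}$, and likewise for $w'$. Equality of the ratios gives

$$A_{vw}\,\sigma_{w'j}=A_{vw'}\,\sigma_{wj}.\tag{3}$$

By (1), $v\notin An[j]$. Also $v\notin An[w]$, since otherwise $w'\in N(j)\subseteq N(v)\subseteq N(w)$. Similarly $v\notin An[w']$. Hence $\sigma_{wj}$ and $\sigma_{w'j}$ involve no parameter $\omega_{vu}$.

The two sides of (3) are thus linear forms in $\{\omega_{vu}:u\in An[w]\}$ and $\{\omega_{vu}:u\in An[w']\}$. These sets are disjoint because $\sigma_{ww'}=0$. Both sides vanish, so the ratio is $\lambda_{vj}$.

*Rule 2.* Let $O$ index the zero columns of $A_{Y,V}$. Up to scale, $b$ is the only relation on $P$, so $P\cap O=\varnothing$. Delete the first-block columns $P\cup O$ from $R_Y$, and call the result $M$. By Lemma 1(2), the left kernel of $M$ corresponds to the relations supported on $P\cup O$.

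The second condition of Rule 2 says that allowing one more column creates no new relation. Thus deleting any one column of $M$ preserves its rank.

By Lemma 1(1) and König's theorem, the nonzero entries of $M$ can be covered by a total of $\operatorname{rank}M$ rows and columns. This cover contains no column, since deleting that column would lower the rank. All rows outside the cover are therefore zero, and their coordinate vectors span the left kernel.

Consequently $b$ is a combination of rows of $R_Y$ that are each supported on $P\cup O$. One of them, say row $v$, is nonzero on $P$. Its restriction to $P$ is a relation, and so is proportional to $b$. Moreover $v\in P$, because $v\in O$ would imply $pa(v)\subseteq O$. Hence $b^TX$ has the form (2), with $J=pa(v)\cap O$.

*Rule 3.* Scale $U$ and another pool member $U'$ as in (2). Then

$$\mathrm{Cov}(U,U')=\mathrm{Cov}(\varepsilon_v,U')+\sum_{j\in J}\lambda_{vj}\mathrm{Cov}(X_j,U').$$

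Each term is a polynomial in the parameters with nonnegative coefficients. If the sum vanishes, every term does. Thus no $j\in J$ can pass the test, and certification implies $J=\varnothing$.

*Step 3.* The $n$ certified vectors are the rows of $I-\Lambda$, up to order and scale. By acyclicity, the diagonal is the only perfect matching of this matrix. ∎

### Supplemental Definitions

This subsection and the next assume the hypotheses of Theorem 2, with $n$ large. Distances, neighbors, and cycles refer to the *skeleton*, the simple undirected graph of adjacent pairs.

Put $\beta=\min(1/300,\alpha/2)$ and $k_0=\lceil\beta\log n/p\rceil$.

- Vertices in $[k_0]$ are *early*.
- The *scales* are $k_0,2k_0,4k_0,\dots$, with the last one truncated to $n$.
- A vertex is *weak* if, for some scale $k$, it has fewer than $qk/2$ pure siblings in $[k]$. The set of weak vertices is $W_0$.
- An edge $u\to x$ is *short* if $x$ is early or $u$ is the smallest parent of $x$.
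- A *segment* is a single edge or a directed path of short edges, traversed in either direction.

Every directed path into an early vertex is a segment. So is the path from any vertex to a source obtained by repeatedly taking the smallest parent. Adding bows changes none of these notions.

**Lemma 2.** *There are positive constants $\delta,\eta<1$ and $D,L$ such that the following hold with high probability.*

1. *Every vertex has at least $2\delta d$ pure siblings. At each scale $k$, it has at most $Dqk$ neighbors in $[k]$.*
2. *Every vertex has at most $L$ weak vertices within distance three.*
3. *Call $s$ admissible if $s=\delta d$ or $s=qk/4$ for a scale $k$. For admissible $s$, every set of $1\le m\le\eta sn/d$ vertices spans fewer than $sm/8$ skeleton edges.*
4. *Every connected union of at most 24 segments contains at most one cycle.*

*Proof.* (1) Pure edges occur independently with probability $q(1-p)$. For small $\delta$, the binomial lower tail bounds the failure probability at a given vertex by $n^{-1-\theta/2}$. The upper bounds follow from Chernoff's inequality for large $D$, since $qk\ge(\beta/\alpha)\log n$.

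(2) A violation gives a tree with at most $3(L+1)$ edges and $L+1$ marked weak vertices. The expected number of marked trees of this size is $n^{1+o(1)}$. Given such a tree, the edges from its marked vertices to vertices outside it are independent. Each marked vertex has too few of these pure edges at some scale with probability at most

$$\sum_k e^{-qk/10}\le n^{-\beta/(10\alpha)+o(1)}.$$

A large constant $L$ makes the expected number of violations tend to zero.

(3) For given $s$ and $m$, the failure probability is at most

$$n^m\left(\frac{4em(p+q)}s\right)^{sm/8}\le\left[n\,\bigl(4e(1+\alpha)\eta\bigr)^{s/8}\right]^m.$$

Since $s=\Omega(\log n)$, a small $\eta$ makes the bracket at most $n^{-1}$. Sum over $m$ and the $O(\log n)$ values of $s$.

(4) Put $g_u=p$ for $u\le k_0$, and $g_u=p(1-p)^{u-1}$ otherwise. Then $\sum_ug_u\le pk_0+1$. Give weight $g_u$ to the requirement that $u\to x$ be a short edge, and weight $p+q$ to the requirement that a pair be adjacent.

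Requirements on distinct pairs hold simultaneously with probability at most the product of their weights. Indeed, smallest-parent requirements at distinct heads forbid disjoint sets of edges, two at the same head are incompatible, and forbidding edges cannot make an adjacency more likely. The total weight of possible segments between two given vertices is at most

$$p+q+p\prod_u(1+g_u)\le n^{-1+\beta+o(1)}.$$

Suppose that a connected union of 24 segments has two cycles. Order the segments so that each meets an earlier one, and split each at a meeting vertex. Add the resulting at most 48 paths edge by edge, stopping when the number of edges exceeds the number of vertices by one.

The new edges form runs with new interior vertices. Each run ends at the end of its path or at an old vertex, and the latter happens twice. So there are at most 50 runs. Splitting them at each other's endpoints gives $t\le150$ internally disjoint segments on $t-1$ endpoints. There are boundedly many ways to connect the endpoints, so the expected number of such configurations is at most

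$$\sum_{t\le150}O(1)\,n^{t-1}\,n^{(-1+\beta+o(1))t}\le n^{-1/2+o(1)}.\qquad∎$$

### Proof of Exact Recovery

Fix a diagram satisfying Lemma 2, with any added bows. All remaining randomness belongs to the algorithm.

**Lemma 3.** *Let $x\ne v$. At most three neighbors $u$ of $x$ have a walk to $v$ that consists of at most five segments and never steps from $u$ to $x$. In particular, at most three neighbors of $x$ lie in $sib[v]$.*

*Proof.* Suppose there are four. Let $H$ be the union of their walks and their edges to $x$. By Lemma 2(4), $H$ has at most one cycle. Hence every component of $H-x$ is joined to $x$ by one edge, except possibly one component joined by two.

One of the four neighbors, $u$, therefore lies in a component that does not contain $v$ and is joined to $x$ only by $ux$. Its walk must step from $u$ to $x$, a contradiction. ∎

Call an early vertex $v$ a *shortcut* if one of its parents also reaches it by a directed path of length at least two. Define

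$$E=\{v:\ fa(v)\cup ch(fa(v))\text{ meets }W_0\},\qquad E^+=E\cup sib[W_0]\cup\{\text{shortcuts}\}.$$

**Lemma 4.** *Every vertex has $O(1)$ pure siblings in $E$. Every vertex outside $W_0$ has $O(1)$ pure siblings in $E^+$.*

*Proof.* Let $v\in E$ be a pure sibling of $y$. A walk along at most two directed edges, in either direction, joins $v$ to a weak vertex $x$. There are at most $L$ choices of $x$. By Lemma 3, each $x\ne y$ accounts for at most three vertices $v$. If $x=y$, then $v$ and $y$ have a common parent. By Lemma 2(4), at most one $v$ forms such a triangle.

If $y\notin W_0$, Lemma 3 also bounds its neighbors in $sib[W_0]$ by $3L$. Finally, a shortcut is the largest vertex of a cycle made of two segments. Two shortcuts adjacent to $y$ would contradict Lemma 2(4). ∎

**Lemma 5.** *Suppose $\varepsilon_v$ is in the pool. Suppose every $x\in sib(v)\cup ch(v)$ has either four early pure siblings or four pure siblings whose errors are in the pool. Then Rule 3 certifies $\varepsilon_v$. The condition on $x$ always holds when $v\notin E^+$.*

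*Proof.* Let $j\notin fa(v)$. If $A_{vj}=0$, then $X_j$ itself passes the test. Otherwise $An[j]$ contains some $x\in sib(v)\cup ch(v)$.

If an early pure sibling $u$ of $x$ has $A_{vu}\ne0$, there is a walk of at most two segments from $u$ to $v$ whose only possible bidirected step ends at $v$. This walk never steps from $u$ to $x$. By Lemma 3, one of any four early pure siblings therefore has $A_{vu}=0$. Its variable $X_u$ is correlated with $X_j$, as required.

In the other case, one of the four siblings $u$ lies outside $sib[v]$, and $\varepsilon_u$ passes the test. For the last assertion, note that $v\notin E^+$ has no weak sibling or child. ∎

**Lemma 6.** *After Step 1, $Z\supseteq[k_0]\setminus E^+$.*

*Proof.* We first establish a partial converse of (1):

$$x\notin W_0,\quad y\text{ early},\quad N(x)\subseteq N(y)\quad\Longrightarrow\quad x\in An[y].\tag{4}$$

Assume $x\ne y$. Each early pure sibling $u$ of $x$ has a trek to $y$ made of at most three segments. By Lemma 3, one of these treks steps from $u$ to $x$. That step must be its bidirected edge, so $x\in An[y]$.

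Now fix $v\in[k_0]\setminus E^+$ and $j\in pa(v)$. We have $j\in Cand(v)$, and (4) gives $N(j)\ne N(v)$.

Call an early pure sibling $w$ of $j$ *usable* if it is not weak and every walk of at most five segments from $w$ to $v$ steps from $w$ to $j$. There are at least $qk_0/2-L-3$ usable vertices. Since the edge between $w$ and $j$ is pure, a usable $w$ satisfies

$$A_{vw}=0,\qquad w\notin An[v],\qquad j\notin An[w].\tag{5}$$

A failure of any of these would give a walk to $v$ without the required step.

We claim that $N(w)\cap Cand(v)=\{j\}$. Suppose it contains $j'\ne j$. A trek from $w$ to $j'$ supplies $a\in An[w]$ and $x\in sib[a]\cap An[j']$. By (1), $N(x)\subseteq N(v)$.

If $x=j$, a directed path from $j$ to $j'$ contains a vertex $x'\ne v$ that is a child of $j$ or of $v$. This vertex is not weak, and $N(x')\subseteq N(v)$. By (4), it is an ancestor of $v$. This creates a directed cycle or makes $v$ a shortcut, and both are excluded.

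If $x\ne j$, follow smallest parents from $x$ to a source $x_0$. Then $N(x_0)\subseteq N(v)$. By (4) and (5), $x_0\ne w$. Since $x_0\in N(v)$, there is some $b\in sib[x_0]\cap An[v]$. The walk through

$$w,\ a,\ x,\ x_0,\ b,\ v$$

uses at most five segments. Its only possible bidirected steps go from $a$ to $x\ne j$ and from $x_0\ne w$ to $b$. This contradicts usability and proves the claim.

Fix one usable $w$. A trek from another usable $w'$ to $w$ cannot step from $w'$ to $j$, because $j\notin An[w]$. By Lemma 3, some usable $w'$ has $\sigma_{ww'}=0$. By (5) and the claim, both ratios in Rule 1 equal $\lambda_{vj}$.

Rule 1 thus supplies every coefficient of the equation for $v$. Lemma 5 certifies the resulting error. ∎

The next lemma is the decoding step. It holds for every set $Z$ satisfying its hypothesis, so it is unaffected by how earlier trials produced $Z$.

**Lemma 7.** *Let $s$ be admissible, and let $W$ be $W_0$ or $\varnothing$. Suppose every vertex outside $W$ has at least $s$ pure siblings in $Z$. Suppose $|pa(v)|=O(s)$, and $fa(v)\cup ch(fa(v))$ avoids $W$. After one trial, $\varepsilon_v$ is in the pool with probability at least $e^{-O(d)}$.*

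*Proof.* If $v$ is a source, its error is already in the pool. Assume otherwise.

*A favorable sample.* Consider the choice of $\rho$ with $\eta s/(8d)<\rho\le\eta s/(4d)$, and a sufficiently small constant $\tau$. The trial makes these choices with probability $\Omega(\log^{-2}n)$. The event

$$pa(v)\subseteq P^*,\qquad v\notin P^*,\qquad Y^*\cap sib[v]=\varnothing\tag{6}$$

then has probability at least $\tfrac12\rho^{O(s)}\tau^{Dd+1}=e^{-O(d)}$. Here we used $s\log(d/s)\le d$.

Condition on (6). With probability $1-o(1)$, we have $|P^*|\le\eta sn/(2d)$. For each $x\notin W\cup\{v\}$, fix $\lceil s\rceil$ pure siblings in $Z$. By Lemmas 2(2) and 3, at most $3+3L$ lie in $sib[v]\cup sib[W]$. The probability that at least $s/4$ of the others are discarded is at most $2^{s+1}\tau^{s/4}\le n^{-2}$. We may therefore assume that every such $x$ has at least $s/2+1$ pure siblings in $Y^*\setminus sib[W]$.

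This gives the following property.

> (H) For any $z$, any set of at most $\eta sn/(2d)$ vertices outside $W\cup\{v\}$ can be matched to distinct pure siblings in $Y^*\setminus(sib[W]\cup\{z\})$.

Indeed, suppose a subset $U$ violates Hall's condition. Together with its available siblings, it forms a set of at most $2|U|$ vertices spanning at least $s|U|/4$ edges. This contradicts Lemma 2(3).

*The trial proposes $\varepsilon_v$.* Let $P_0$ index a basis of the columns of $A_{Y^*,P^*\setminus pa(v)}$. Take a linkage from $Y^*$ to $P_0$.

Leave unchanged each path contained in $W$. Its start lies in $sib[W]$. Shorten every other path so that it begins at its last vertex outside $W$. This vertex belongs to $P_0$ or has a child in $W$, so it lies outside $fa(v)$. All the paths now avoid $fa(v)$.

Apply (H) to $pa(v)$ together with the first vertices of the shortened paths. This gives a linkage from $Y^*$ to $P_0\cup pa(v)$. By Lemma 1(3), no parent column lies in the span of the other sampled columns. Every basis chosen in the trial therefore contains $pa(v)$. By (6),

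$$A_{Y^*,v}=\sum_{j\in pa(v)}\lambda_{vj}A_{Y^*,j},$$

so the proposal for $v$ is $\varepsilon_v$.

*Rule 2 accepts it.* The rule uses $P=fa(v)$ and $Y=Z\setminus sib[v]\supseteq Y^*$. By (H), the parent columns remain independent after any one row is deleted. Thus $A_{Y,P}$ has rank $|P|-1$, and its column space contains no coordinate vector.

Let $y\notin fa(v)$ have a nonzero column. There is a directed path to $y$ from $sib[z]$ for some $z\in Y$. If this path meets $fa(v)$, shorten it to begin just after its last visit. Its new first vertex lies outside $W\cup\{v\}$, and so has a sibling in $Y$.

In either case, we obtain a path to $y$ that avoids $fa(v)$ and has some start $z\in Y$. Match $pa(v)$ by (H), avoiding $z$. The result is a linkage to $pa(v)\cup\{y\}$, so the column of $y$ lies outside the span. ∎

**Proof of Theorem 2.** We show successively that $Z\supseteq[k]\setminus E^+$ for each scale $k$. Lemma 6 gives the first scale.

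Suppose the statement holds at $k$, and put $k'=\min(2k,n)$. By Lemma 4, every vertex outside $W_0$ has at least $s=qk/4$ pure siblings in $Z$. Each $v\in[k']\setminus E$ has at most $Dqk'\le8Ds$ parents. By Lemma 7 with $W=W_0$, a batch of $e^{O(d)}$ trials puts all these errors in the pool with probability at least $1/2$. Lemma 5 certifies those outside $E^+$, which proves the statement at $k'$.

When $k'=n$, the pool contains $\varepsilon_v$ for every $v\notin E$. By Lemmas 2(1) and 4, every vertex, weak or not, has at least $\delta d$ pure siblings outside $E$. Lemma 5 therefore certifies all these errors.

Lemma 7 now applies to every vertex, with $W=\varnothing$ and $s=\delta d$. A further batch finds all remaining errors with probability at least $1/2$, and Lemma 5 certifies them.

There are $O(\log n)$ stages, and the number of batches in each has a geometric tail. The work is polynomial in $n$ and the number of trials. Since $d\ge\log n$, the expected time is $e^{O(d)}$. Theorem 1 gives correctness. ∎

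### Proofs of the Lower Bounds

**Proof of Theorem 3.** Put $m=\lfloor n^{1-\theta/2}\rfloor$. Among the randomly drawn edges from $z\in[m]$ to $V\setminus[m]$, there is a directed edge and no bidirected edge with probability at least $n^{-1+\theta-o(1)}$. These events are independent, so one occurs with high probability. The first such $z$ has no neighbor in $[m]$ with probability at least $1-m(p+q)=1-o(1)$. After bows are added, $z$ is a source with a child, and each of its siblings is its child.

If $z$ has no sibling, replace an edge $z\to v$ by $z\leftrightarrow v$, and put $\varepsilon'_v=\varepsilon_v+\lambda_{vz}\varepsilon_z$.

Otherwise, for each sibling $v$, put

$$\lambda'_{vz}=\lambda_{vz}+2\omega_{zv}/\omega_{zz},\qquad \varepsilon'_v=\varepsilon_v-2(\omega_{zv}/\omega_{zz})\,\varepsilon_z.$$

This changes the signs of the entries $\omega_{zv}$ with $v\ne z$, and preserves all other error covariances.

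Both operations preserve $X$ and the number of edges, and both change $\Lambda$. They are rationally invertible, so they preserve genericity. ∎

For the rest of the appendix, assume $C_0\log n\le d\le n^{o(1)}$.

**Lemma 8.** *Fix a set $B$ with $|B|\le n/20$, and $a\ge1$ vertices outside $B$ among the first $n/4$. With probability at least $1-2e^{-a}-e^{-n/64}$, directed paths from these vertices that avoid $B$ reach at least $n/16$ vertices of $[n-1]$.*

*Proof.* At least $n/2$ vertices of $[n-1]\setminus B$ follow the first quarter. Expose them in order, in blocks of size $\lceil8/p\rceil$.

If $a'\le1/p$ vertices have been reached, each vertex of the next block is a child of one of them with probability at least $a'p/2$. The block supplies at least $a'$ new vertices except with probability $e^{-a'}$. Thus, except with probability $\sum_ie^{-2^ia}\le2e^{-a}$, at least $1/p$ vertices are reached within $\lceil\log_2n\rceil$ blocks.

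For large $C_0$, these blocks use at most $n/4$ vertices. Each remaining vertex is reached independently with probability at least $1/2$. Chernoff's inequality completes the proof. ∎

**Proof of Theorem 4.** With high probability, every $v>7n/8$ has at least $\alpha d/20$ parents in $(3n/4+1,7n/8]$. Apply Lemma 8 with the order reversed and $B=\varnothing$. A union bound shows that each such $v$ has at least $n/16$ ancestors.

The random bidirected edges are independent of the directed ones. For any $u\ne v$, they connect $An[v]\cup\{u\}$ with probability $1-o(n^{-2})$, by the usual connectivity bound for random graphs. Hence $u$ and $v$ are joined by a path whose interior vertices are colliders and ancestors of $v$. The endpoints of such an inducing path cannot be d-separated by any set (Verma and Pearl 1991). ∎

**Lemma 9.** *There is a constant $\gamma>0$ such that, with high probability, the matrix $A$ of the model on $[n-1]$ satisfies*

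$$|\operatorname{supp}h|+|\operatorname{supp}A^Th|\ge\gamma n\qquad\text{for all }h\ne0.$$

*Proof.* Put $g=A^Th$, so that $(I-\Lambda)g=\Omega h$. By Lemma 1(1) and Hall's theorem, there are $J\subseteq\operatorname{supp}g$ and $H\subseteq\operatorname{supp}h$ with

$$|J\cup ch(J)\cup sib[H]|<|J|+|H|.$$

Thus $B=(ch(J)\cup sib[H])\setminus J$ has fewer than $|H|$ members. Every vertex reachable from $sib[H]\setminus B$ by a directed path avoiding $B$ belongs to $J$. It suffices to show that at least $n/16$ vertices are reachable whenever $|B|<|H|\le\gamma n$.

Fix such sets, with $\gamma\le1/20$. Put $m=|H|$ and $t=\min(md,n)$. At least $n/8$ vertices of the first quarter lie outside $H\cup B$. Each is a sibling of $H$ independently with probability at least $t/(2n)$. So at least $t/32$ of them are siblings of $H$, except with probability $e^{-t/128}$. By Lemma 8, the total failure probability is at most $4e^{-t/128}$.

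There are at most $(en/m)^{2m}$ choices of $(H,B)$ for a given $m$. This is at most $e^{t/256}$ when $C_0$ is large and $\gamma$ is small. Summing over $m$ proves the lemma. ∎

**Proof of Theorem 5.** Fix a model on $[n-1]$ satisfying Lemma 9. An invertible linear change, known to the learner, turns $(\sigma_{un})_{u<n}$ into

$$y=\mathrm{Cov}(\varepsilon_{[n-1]},X_n)=\sum_{j\in pa(n)}\lambda_{nj}Ae_j+\sum_{u\in sib(n)}\omega_{un}e_u.$$

Let $\mathcal L$ be the span of the vectors $Ae_j$ and $e_u$ appearing here. The variance $\omega_{nn}$ varies $\sigma_{nn}$ freely. Almost surely, therefore, a fixed test holds only if its polynomial vanishes on all of $\mathcal L\times\mathbb R$.

Let $f\ne0$ have degree at most $r$. Take a nonzero coefficient of a power of $\sigma_{nn}$, and then a nonzero homogeneous part of that coefficient. If this part is constant, the test almost surely fails. Otherwise, polarize it to obtain a nonzero multilinear form $\Phi$ in $m\le r$ arguments. If $f$ vanishes on $\mathcal L\times\mathbb R$, then $\Phi$ vanishes on $\mathcal L^m$.

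Couple $\mathcal L$ so that it contains independent spaces $\mathcal L_1,\dots,\mathcal L_r$, each generated in the same way with edge probabilities $p/r$ and $q/r$. For every $h\ne0$, Lemma 9 gives

$$\Pr(\mathcal L_i\subseteq h^\perp)=(1-q/r)^{|\operatorname{supp}h|}(1-p/r)^{|\operatorname{supp}A^Th|}\le e^{-cd/r},$$

where $c=\gamma\min(1,\alpha)$.

Choose the arguments of $\Phi$ successively from $\mathcal L_1,\dots,\mathcal L_m$, keeping the remaining form nonzero. At each step, the forbidden arguments lie in a hyperplane determined by the earlier choices. Each step thus fails with probability at most $e^{-cd/r}$. So any fixed nonzero test holds with probability at most $re^{-cd/r}$.

Fix the learner's random choices, and consider the run in which every nonzero test is answered "no." The real run differs from it with probability at most $Tre^{-cd/r}$. The output of this run does not depend on the edges at $n$, so it equals $pa(n)$ with probability at most $(1-p)^{n-1}=o(1)$. Adding the failure probability of Lemma 9 gives the stated bound. ∎
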